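\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\SS{{\mathbb S}}
\def\C{{\mathcal C}}
\def\G{{\mathcal G}}
\def\Q{{\mathcal Q}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\eps{\varepsilon}

\title{Converse theorems for zonal function networks\\ with ReLU-type activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study networks $\x\mapsto\sum_k a_k|\x\cdot\x_k|^\alpha$ on the sphere $\SS^q$, $q\ge2$, with nested sets of centers spaced about $1/N$ apart. A classical converse theorem would say that approximation with error $O(N^{-\beta})$ forces smoothness $\beta$. Mhaskar conjectured that his direct theorem for these networks has no converse. We prove that the classical converse fails in $L^p$ for every $p\ne2$, however the centers are chosen. In the uniform norm we find its sharp replacement: for $\beta<\alpha+q/2$, the error $O(N^{-\beta})$ forces smoothness $2\alpha\beta/(2\alpha+q)$, and in general no more. Special centers can do better. For $\beta\le\alpha+1$, the cubed sphere gives every smoothness below $\alpha\beta/(\alpha+1)$, while no choice of centers gives more than $(\alpha+1/q)\beta/(\alpha+1)$.
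\end{abstract}

\section{Introduction}

Given a finite set $\C$ of centers on the unit sphere $\SS^q\subset\RR^{q+1}$ and an activation function $\phi$, the sums $\sum_{\y\in\C}a_\y\phi(\x\cdot\y)$ are called \emph{zonal function (ZF) networks}. For $\phi(t)=|t|$ they are, up to a linear term, the shallow ReLU networks in $q$ variables, written in homogeneous coordinates.

A direct theorem bounds the error of approximation in terms of the smoothness of the target function. A converse theorem recovers the smoothness from the error, and so shows that the direct theorem cannot be improved for individual functions. Both are known for large classes of positive definite activation functions \cite{eignet,mnpw}. With nested, quasi-uniform centers at spacing $1/N$, the error in $L^p$ is $O(N^{-\beta})$ exactly when the target has smoothness $\beta$ in $L^p$. This holds for $1\le p\le\infty$, provided that $\beta$ is less than the smoothness of the networks themselves.

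The functions $\phi(t)=|t|^\alpha$, with $\alpha>0$ not an even integer, are not positive definite. Mhaskar \cite{mhaskar} proved a direct theorem for them, with error $O(N^{-\alpha-1})$ in every $L^p$, his main concern being the uniform norm. He noted that the known proofs of converse theorems break down. He conjectured that his estimates are optimal in the sense of widths, but not in the sense of a converse theorem \cite[Section~3.3]{mhaskar}. Since then, the classical converse has been found to hold in $L^2$ for integer powers of the ReLU \cite{lmsx}.

In this paper we prove the second half of the conjecture for every $p\ne2$, and determine how much of the converse survives in the uniform norm. To describe the results, take $\alpha=1$, and suppose that $f$ is approximated uniformly with error $O(N^{-\beta})$, where $0<\beta<2$.
\begin{enumerate}
\item The function $f$ always has H\"older smoothness $2\beta/(q+2)$. There are centers for which this exponent cannot be increased.
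\item No choice of centers guarantees smoothness greater than $\beta/2+\beta/(2q)$.
\item The integer points on the surface of a cube, projected to the sphere, guarantee every smoothness below $\beta/2$, in all dimensions.
\end{enumerate}
The reason for the loss is geometric. Each term of a network is singular along a whole equator, and many of these equators cross one very small cap even when the centers are well separated. We choose the coefficients so that the terms reinforce each other in that cap and nearly cancel far from it.

Section~\ref{relsect} compares these results with earlier ones. Section~\ref{prelimsect} fixes the notation, and Section~\ref{mainsect} contains the constructions and the theorems. Auxiliary estimates are collected in Section~\ref{techsect}, and the theorems are proved in Section~\ref{proofsect}.

\section{Relation to other work}\label{relsect}

\begin{enumerate}
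\item Mhaskar, Narcowich, Prestin and Ward \cite{mnpw} and Mhaskar \cite{eignet} obtain converse theorems from Bernstein inequalities. They prove the latter by combining a bound on the coefficients of a network with polynomial approximation of the kernel. Our upper bound in Theorem~\ref{septheo} follows this plan, using the kernel estimate of \cite{mhaskar}. The main point of that theorem is that the resulting large exponent is attained.
\item The closest work is that of Y.~Liu, Mao, Siegel and Xu \cite[Theorems~2.1 and~3.2]{lmsx}; see also X.~Liu, Mao and Xu \cite{lmx1,lmx2}. For ReLU$^k$ networks these papers give the classical Bernstein inequality and converse theorem in $L^2$, for smoothness below $k+1/2$. The counterexamples in \cite{lmsx} concern orders at or above $k+1/2$, which is the $L^2$ smoothness of a single neuron. Ours occur below the smoothness of a single neuron and, when $p>2$, at every positive order. For integer $\alpha$, the first part of Lemma~\ref{coefflemma} is known \cite{lmx1,maoxu}.
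\item He and Tian \cite{hetian} compare spaces of ridge integrals with $L^p$ densities to Sobolev spaces. Our question concerns finite networks with prescribed centers, and the answer depends on the geometry of the centers.
\item Several tools are borrowed. Cancelling moments on small cells is familiar from approximation by zonotopes \cite{bl,matousek}; we use very thin cells arranged along one equator. We select that equator by the averaging argument of Kaufman \cite{kaufman}, and count overlaps of strips in the manner of C\'ordoba \cite{cordoba}. Lemma~\ref{fourierlemma} is a dual form of the Fourier representation of ridge integrals \cite{barron,kb}.
\end{enumerate}

\section{Preliminaries}\label{prelimsect}

\subsection{Notation on the sphere}

Throughout, $q\ge2$, $d=q-1$, and $\phi(t)=|t|^\alpha$, where $\alpha>0$ is not an even integer. (In \cite{mhaskar}, $\alpha=2\gamma+1$.) The norm of $L^p(\SS^q)$ is $\|\cdot\|_p$, and $X^p$ is the subspace of even functions, assumed continuous if $p=\infty$. The spherical polynomials of degree at most $n$ form the space $\Pi_n$, and $E_{n,p}(f)=\min_{P\in\Pi_n}\|f-P\|_p$. For a Schwartz function $f$ on a Euclidean space, $\tilde f$ is defined by $f(z)=\int\tilde f(\xi)e^{i\xi\cdot z}d\xi$.

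\medskip\noindent\textbf{Constant convention.} The letters $c,c_1,\dots$ stand for positive constants, which may change from one occurrence to the next. They may depend on $q,\alpha,p,r,\beta$ and on fixed auxiliary quantities, but not on $N$, $n$ or the network. We write $A\sim B$ when $A/B$ lies between two such constants.

\subsection{Centers and networks}

Since $\phi$ is even, we identify antipodal centers and use the distance $\rho(\x,\y)=\arccos|\x\cdot\y|$. The mesh norm and the minimal separation of a finite set $\C$ are
\[
\delta(\C)=\max_{\x\in\SS^q}\min_{\y\in\C}\rho(\x,\y),\qquad
\eta(\C)=\min_{\y,\y'\in\C,\ \y\ne\y'}\rho(\y,\y').
\]
Let $\G(\C)$ be the span of the functions $\x\mapsto|\x\cdot\y|^\alpha$, $\y\in\C$. We regard networks also as homogeneous functions on $\RR^{q+1}$, and represent a center by any convenient nonzero multiple of it. A sequence $\mathbf C=\{\C_m\}_{m\ge0}$ is \emph{admissible} if $\C_m\subseteq\C_{m+1}$ and $\delta(\C_m)\sim\eta(\C_m)\sim2^{-m}$.

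\subsection{Smoothness classes and approximation classes}

For $r,\beta>0$, the Banach spaces $H^p_r$ and $A^p_\beta(\mathbf C)$ consist of the $f\in X^p$ for which the respective norms
\[
\|f\|_{H^p_r}=\|f\|_p+\sup_{n\ge1}n^rE_{n,p}(f),\qquad
\|f\|_{A^p_\beta}=\|f\|_p+\sup_{m\ge0}2^{m\beta}\min_{G\in\G(\C_m)}\|f-G\|_p
\]
are finite. Thus $H^p_r$ is the even part of the Besov space $B^r_{p,\infty}$, and $H^\infty_r$ is a H\"older--Zygmund class. A single neuron has smoothness $\alpha+1/p$ on this scale. The classical converse theorem would therefore read
\begin{equation}\label{classical}
A^p_\beta(\mathbf C)\subseteq H^p_\beta,\qquad 0<\beta<\alpha+1/p.
\end{equation}
Such inclusions are governed by the \emph{Bernstein factor}
\[
B_{p,r}(\C)=\sup\{\|G\|_{H^p_r}/\|G\|_p: 0\ne G\in\G(\C)\},
\]
whose classical order at spacing $1/N$ is $N^r$.

\begin{rem}\label{conjrem}
In \cite{mhaskar}, smoothness is measured by the operator $\mathcal D_\phi$ that inverts convolution with $\phi$ on even functions. Put $K(f,t)=\inf_F\{\|f-F\|_p+t^{\alpha+1}\|\mathcal D_\phi F\|_p\}$, the infimum being over even $F$. By \cite[Corollary~4.1 and Lemma~6.4]{mhaskar}, the condition $K(f,t)=O(t^\beta)$ implies both $f\in A^p_\beta(\mathbf C)$ and $f\in H^p_\beta$. A converse modelled on \cite{eignet} would reverse the first implication, and hence would imply \eqref{classical}. Disproving \eqref{classical} thus rules out a converse on either scale.
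\end{rem}

\section{Main results}\label{mainsect}

We begin with two explicit configurations. The first is the \emph{cubed sphere} $\Q_N$: the set of directions of the vectors $j\in\ZZ^{q+1}$ with $\max_i|j_i|=N$. The sequence $\{\Q_{2^m}\}$ is admissible.

The second is a slightly corrugated equator. Fix a nonnegative $\chi\in C_c^\infty((1,2)^d)$ with integral $1$. Since $|\cos\vartheta|^\alpha$ is not a trigonometric polynomial, we can also fix an integer $J>\alpha$ with
\begin{equation}\label{Jchoice}
\int_0^{2\pi}|\cos\vartheta|^\alpha\cos(J\vartheta)\,d\vartheta\ne0.
\end{equation}
Put
\[
\kappa^*=1+\frac q{2\alpha},\qquad \vartheta_j=\frac{|j|^2}{8JN},\qquad
\y_j=\bigl(j/N,\ 1,\ N^{-\kappa^*}\cos\vartheta_j\bigr),\qquad j\in\ZZ^d\cap[N,2N]^d,
\]
and define
\begin{equation}\label{extremal}
G_N^*(\x)=\sum_j\chi(j/N)\cos(J\vartheta_j)\,|\x\cdot\y_j|^\alpha.
\end{equation}
The directions of the $\y_j$ are $c/N$-separated and lie within $cN^{-\kappa^*}$ of an equator.

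Our first theorem applies to all sets of centers. For $2<p\le\infty$, let
\begin{equation}\label{kappadef}
\theta=\frac{1-2/p}{\alpha+q/p},\qquad \kappa_p=\frac{q(1+\theta)}{q+\theta}>1;
\qquad\text{in particular,}\quad \kappa_\infty=\frac{\alpha+1}{\alpha+1/q}.
\end{equation}

\begin{theorem}\label{alltheo}
Let $r>0$, $N\ge1$, and $\delta(\C)\le1/N$.\\
{\rm(a)} If $2<p\le\infty$, then $B_{p,r}(\C)\ge cN^{r\kappa_p}$.\\
{\rm(b)} If $1\le p<2$, then $B_{p,r}(\C)\ge cN^{r+(q-1)(r-\alpha-1/2)}$.
\end{theorem}

The next theorem gives the exact order of the uniform Bernstein inequality in terms of the minimal separation. The network \eqref{extremal} attains this order.

\begin{theorem}\label{septheo}
For $0<r\le\alpha$ and $N\ge1$,
\[
\sup\{B_{\infty,r}(\C):\eta(\C)\ge1/N\}\sim N^{r\kappa^*}.
\]
\end{theorem}

For the cubed sphere there is a bound in which the power of $N$ does not depend on the dimension.

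\begin{theorem}\label{cubetheo}
For $0<r\le\alpha$ and integer $N\ge2$, we have $B_{\infty,r}(\Q_N)\le c\,(N^{\alpha+1}\log^qN)^{r/\alpha}$.
\end{theorem}

These estimates lead to the following converse theorems and their limitations.

\begin{theorem}\label{convtheo}
Let $\mathbf C$ be admissible and $\beta,r>0$.\\
{\rm(a)} If $2<p\le\infty$ and $A^p_\beta(\mathbf C)\subseteq H^p_r$, then $r\le\beta/\kappa_p$. If $1\le p<2$ and $\beta>\alpha+1/2$, then $A^p_\beta(\mathbf C)\not\subseteq H^p_\beta$. In particular, \eqref{classical} is false for every $p\ne2$ and every admissible $\mathbf C$.\\
{\rm(b)} If $\beta<\alpha+q/2$, then
\[
A^\infty_\beta(\mathbf C)\subseteq H^\infty_{2\alpha\beta/(2\alpha+q)}.
\]
There is one admissible sequence for which the index on the right cannot be increased for any such $\beta$.\\
{\rm(c)} If $\beta\le\alpha+1$ and $r<\alpha\beta/(\alpha+1)$, then $A^\infty_\beta(\{\Q_{2^m}\})\subseteq H^\infty_r$.
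\end{theorem}

\begin{rem}
Let $\alpha=1$. By Jackson's inequality, our lower bounds for $B_{\infty,1}$ apply also to Lipschitz constants. Thus every quasi-uniform set of $M$ centers supports a network with $\|G\|_\infty=1$ and Lipschitz constant at least $cM^{2/(q+1)}$. For some such sets the Lipschitz constant reaches $cM^{1/2+1/q}$. For spherical polynomials with $M$ degrees of freedom it is at most $cM^{1/q}$.
\end{rem}

\begin{rem}
Theorem~\ref{septheo} determines the exponent for the worst centers. For the best centers we only locate it between $(\alpha+1)/(\alpha+1/q)$ and $(\alpha+1)/\alpha$; these bounds meet as $q\to\infty$. We do not claim that the exponents in Theorem~\ref{alltheo} are sharp, and we do not address the half of Mhaskar's conjecture concerning widths.
\end{rem}

\section{Technical preparation}\label{techsect}

We first recall some facts from \cite{mhaskar}. Let $s=\alpha+(q+1)/2$. Convolution with $\phi$ multiplies the spherical harmonics of degree $\ell$ by a number $\hat\phi(\ell)$. By \cite[Proposition~A.1]{mhaskar}, this number vanishes for odd $\ell$, and
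\begin{equation}\label{multiplier}
|\hat\phi(2\ell)|\sim(\ell+1)^{-s}.
\end{equation}
Fix a smooth $h:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and let $g(t)=h(t)-h(2t)$. For $n=2,4,8,\dots$, let $T_n$ multiply harmonics of degree $2\ell$ by $g(\ell/n)$ and annihilate those of odd degree. These operators vanish on $\Pi_{n/2}$ and are uniformly bounded on $L^p$ \cite[Proposition~3.3]{mhaskar}. Hence
\begin{equation}\label{Tbound}
\|T_nf\|_p\le cE_{n/2,p}(f).
\end{equation}
The operator $T_n$ maps $\phi(\circ\cdot\y)$ to $W_n(\circ\cdot\y)$, where $W_n$ is a polynomial of degree at most $2n$. By \cite[Theorem~5.2 and Corollary~5.1]{mhaskar}, $\phi-\sum_nW_n$ is constant on $[-1,1]$, and
\begin{equation}\label{Wbound}
|W_n(t)|\le cn^{-\alpha}(1+n|t|)^{-3},\qquad |t|\le1.
\end{equation}

We also use Fourier analysis on the line. Away from $\tau=0$, in the sense of distributions,
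\begin{equation}\label{FT}
\int_\RR|t+v|^\alpha e^{-i\tau v}dv=C_\alpha|\tau|^{-\alpha-1}e^{i\tau t},\qquad
C_\alpha=-2\Gamma(\alpha+1)\sin(\pi\alpha/2)\ne0.
\end{equation}
Multiplying $|t|^\alpha$ by a smooth cutoff gives the representation
\begin{equation}\label{Omega}
|t|^\alpha=\int_\RR\Omega(\tau)e^{i\tau t}d\tau\quad(|t|\le3q),\qquad
|\Omega(\tau)|+(1+|\tau|)|\Omega'(\tau)|\le c(1+|\tau|)^{-\alpha-1}.
\end{equation}

\begin{lemma}\label{coefflemma}
Let $\C\subset\SS^q$, $\eta(\C)\ge1/N$, $G(\x)=\sum_{\y\in\C}a_\y|\x\cdot\y|^\alpha$, and $|a|^2=\sum a_\y^2$. Then
\[
|a|\le cN^{\alpha+1/2}\|G\|_2.
\]
If $c_0>0$ is fixed, $c_0N\ge1$, and $\sum a_\y P(\y)=0$ for all $P\in\Pi_{c_0N}$, then also $\|G\|_2\le cN^{-\alpha-1/2}|a|$.
\end{lemma}

\begin{proof}
Let $|\cdot|_k$ be the $L^2$ Sobolev norm of order $k$, and let $\nu$ have mass $a_\y/2$ at each of $\pm\y$. By \eqref{multiplier}, $\|G\|_2\sim|\nu|_{-s}$. Choose even bump functions $F_\y$, supported where $\rho(\x,\y)<1/(2N)$, with $F_\y(\y)=1$ and derivatives of order $k$ bounded by $c(k)N^k$. Their supports are disjoint, so $F=\sum a_\y F_\y$ satisfies $|F|_k\le c(k)N^{k-q/2}|a|$ for integer $k\ge0$. By interpolation this holds for $k=s$. The first assertion follows from $|a|^2=\int F\,d\nu\le c|F|_s|\nu|_{-s}$.

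For $L\ge c_0N$ and $P\in\Pi_{2L}$, we have $\sum|P(\pm\y)|^2\le cL^q\|P\|_2^2$ \cite[Proposition~3.1(c)]{mhaskar}. By duality, the projection of $\nu$ on $\Pi_{2L}$ has squared norm at most $cL^q|a|^2$. If $\nu$ annihilates $\Pi_{c_0N}$, summation over $L=2^kc_0N$, $k\ge0$, gives $|\nu|_{-s}^2\le cN^{q-2s}|a|^2$.
\end{proof}

The next lemma turns oscillation in a small cap into a lower bound for the Bernstein factor.

\begin{lemma}\label{osclemma}
Fix $A\ge1$ and $r>0$. Let $m,\eps>0$ and $G(\x)=\sum a_k|\x\cdot\y_k|^\alpha$, where $|\y_k|\le A$ and $\sum|a_k|\le Am$. Suppose that $1\le|\x_1|\le A$, $|\x_1-\x_2|\le A\eps$, $|\x_1\cdot\y_k|\le A\eps$ for all $k$, and
\[
|G(\x_1)-G(\x_2)|\ge m\eps^\alpha/A,\qquad \|G\|_p\le Am\eps^{\alpha+q/p}.
\]
Then $\|G\|_{H^p_r}\ge c\eps^{-r}\|G\|_p$.
\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. On $|\xi|\le A+1$, the function $\xi\mapsto m^{-1}\eps^{-\alpha}G(\x_1+\eps\xi)$ has a modulus of continuity controlled by $A$ and $\alpha$. Hence there are balls $U_1,U_2$ of radius $c\eps$ about $\x_1,\x_2$ such that $|G(\x)-G(\x')|\ge m\eps^\alpha/(2A)$ for $\x\in U_1$, $\x'\in U_2$.

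Let $P\in\Pi_n$ be a best approximation to $G$, extended to be positively homogeneous of degree $\alpha$. Since $\|P\|_p\le2\|G\|_p$, the Bernstein and Nikolskii inequalities \cite{daixu} give $|\nabla P|\le cn^{1+q/p}\|G\|_p$ for $1/2\le|\x|\le2A$. So $P$ varies by at most $c(n\eps)^{1+q/p}m\eps^\alpha$ on $U_1\cup U_2$. For $n=c_1/\eps$ with $c_1$ small, this is at most $m\eps^\alpha/(4A)$. Then $|G-P|\ge m\eps^\alpha/(8A)$ throughout one of the two balls. Projecting that ball to the sphere gives $E_{n,p}(G)\ge cm\eps^{\alpha+q/p}\ge c\|G\|_p$.
\end{proof}

To estimate \eqref{extremal}, we need the exponential sums
\[
S_b(\xi)=\sum_{j\in\ZZ^d}\chi(j/N)\exp\bigl(ib|j|^2/N+ij\cdot\xi\bigr),\qquad\xi\in\RR^d.
\]

\begin{lemma}\label{sumlemma}
Fix a real $b\ne0$.\\
{\rm(a)} For all $\xi$, $|S_b(\xi)|\le cN^{d/2}$.\\
{\rm(b)} Uniformly in unit vectors $\mathbf e$, real $\lambda$, and intervals $I$ of length at most $1$,
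\[
\Bigl|\int_IS_b(t\mathbf e)e^{i\lambda t}dt\Bigr|\le cN^{(d-1)/2}.
\]
{\rm(c)} If $|\xi|\le|b|\le1/4$, then $|S_b(\xi)|\le cN^{-\alpha}$.
\end{lemma}

\begin{proof}
By Poisson summation, $S_b(\xi)=\sum_{k\in\ZZ^d}V(\xi+2\pi k)$, where
\[
V(\zeta)=N^d\int\chi(z)e^{iN(b|z|^2+z\cdot\zeta)}dz.
\]
Inserting the Fourier integral of $\chi$ and evaluating the Fresnel integral, we get
\[
V(\zeta)=N^{d/2}e^{-iN|\zeta|^2/(4b)}\chi_N(\zeta),\qquad
\chi_N(\zeta)=C(b)\int\tilde\chi(\omega)e^{-i|\omega|^2/(4bN)}e^{-i\zeta\cdot\omega/(2b)}d\omega.
\]
The functions $\chi_N$, $N\ge1$, form a bounded subset of the Schwartz space. This proves (a).

In (b), the phase $\lambda t-N|t\mathbf e+2\pi k|^2/(4b)$ has second derivative $-N/(2b)$. By van der Corput's lemma \cite[Chapter~VIII, \S1.2]{stein}, the $k$th term contributes at most
\[
cN^{(d-1)/2}\sup_{t\in I}\,(|\chi_N|+|\nabla\chi_N|)(t\mathbf e+2\pi k).
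\]
The sum of these suprema over $k$ is uniformly bounded.

In (c), each coordinate of $2bz+\xi$ has modulus between $|b|$ and $5/4$ for $z\in[1,2]^d$. Thus, for each $k$, one coordinate of $2bz+\xi+2\pi k$ has modulus at least $c(1+|k|)$ throughout this cube. Repeated integration by parts gives $|V(\xi+2\pi k)|\le c(L)N^{d-L}(1+|k|)^{-L}$ for every $L$.
\end{proof}

Finally, we bound the Fourier transform of the coefficients of an arbitrary network.

\begin{lemma}\label{fourierlemma}
Fix $\psi\in C_c^\infty(\RR^q)$. Write a network as $G(u,v)=G_0(u)+\sum_za_z|u\cdot z+v|^\alpha$, $(u,v)\in\RR^q\times\RR$, where $G_0$ collects the terms whose centers have last coordinate zero. Then
\[
\Bigl|\sum_za_z\psi(z)e^{i\omega\cdot z}\Bigr|\le c(1+|\omega|)^{\alpha+1}\|G\|_\infty,\qquad\omega\in\RR^q.
\]
\end{lemma}

\begin{proof}
For $\mathbf e\in\SS^{q-1}$ and $\lambda\in2^\ZZ$, let
\[
k_{\mathbf e,\lambda}(v)=\int_0^\infty g(\tau/\lambda)\tau^{q+\alpha}\tilde\psi(\tau\mathbf e-\omega)e^{-i\tau v}d\tau.
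\]
This is a Schwartz function with integral zero. By \eqref{FT},
\[
\int_\RR G(\mathbf e,v)k_{\mathbf e,\lambda}(v)\,dv
=C_\alpha\sum_za_z\int_0^\infty g(\tau/\lambda)\tilde\psi(\tau\mathbf e-\omega)e^{i\tau\mathbf e\cdot z}\tau^{q-1}d\tau.
\]
Since $\sum_\lambda g(\tau/\lambda)=1$, summing over $\lambda$ and integrating over $\mathbf e$ turns the right side into $C_\alpha\sum a_z\psi(z)e^{i\omega\cdot z}$.

To bound the left side, fix an integer $S>\alpha+1$ and put $\Xi=\sum_{|\mu|\le S}|\partial^\mu\tilde\psi|$. Integration by parts gives
\[
|k_{\mathbf e,\lambda}(v)|\le c\bigl(1+\min(1,\lambda)|v|\bigr)^{-S}\int_{\lambda/4}^\lambda\tau^{q+\alpha}\,\Xi(\tau\mathbf e-\omega)\,d\tau.
\]
As $|G(\mathbf e,v)|\le(1+|v|)^\alpha\|G\|_\infty$, the left side has modulus at most
\[
c\|G\|_\infty\int_{\lambda/4}^\lambda(1+\tau)^{\alpha+1}\,\Xi(\tau\mathbf e-\omega)\,\tau^{q-1}d\tau.
\]
Summing and integrating, we obtain the bound $c\|G\|_\infty\int_{\RR^q}(1+|\xi|)^{\alpha+1}\Xi(\xi-\omega)\,d\xi$, which proves the lemma.
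\end{proof}

\section{Proofs of the main results}\label{proofsect}

We prove the three estimates for the Bernstein factor first, and then deduce Theorem~\ref{convtheo}. Since $B_{p,r}\ge1$, we may assume in all lower bounds that $N$ is large.

\begin{proof}[Proof of Theorem~\ref{alltheo}(a)]
The bound on the mesh norm provides a $1/N$-separated set $Z\subset[0,1]^q$, with $|Z|\sim N^q$, such that each $(z,1)$, $z\in Z$, is a multiple of a center. Indeed, we may divide the cube into subcubes whose side is a large constant times $1/N$, and take one such point from the middle half of each.

Fix an integer $L>\alpha+q$. Let $D-1$ be the dimension of the space of polynomials of degree less than $L$ on $\RR^q$. With $\theta$ as in \eqref{kappadef} and a constant $\Lambda\ge1$ to be chosen, define $\sigma,\eps,m$ by
\[
\eps=\sigma^{1+\theta},\qquad\eps\sigma^d=\Lambda N^{-q},\qquad m=\sigma^{-d}.
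\]
Then $\eps\sim N^{-\kappa_p}$, $\eps<\sigma<1$, and $\sigma\ge1/N$.

\medskip\noindent\textbf{Step 1: a layer containing many groups of centers.}
Tile $\RR^q$ by a grid of boxes with one side $\eps$ and $d$ sides $\sigma$. Whatever the orientation, at most $cN^q/\Lambda$ boxes meet $[0,1]^q$. Fix $\Lambda$ so that this number is at most $|Z|/(4D)$.

For a unit vector $\mathbf e$, call a pair $z\ne w$ in $Z$ \emph{bad} if $|z-w|\le q\sigma$ and $|\mathbf e\cdot(z-w)|\le\lambda\eps$. For uniformly distributed $\mathbf e$, the second condition has probability at most $c\lambda\eps/|z-w|$. Since $Z$ is separated and $q\ge2$, the expected number of bad pairs is at most
\[
c\lambda\eps\sum_{z\in Z}\ \sum_{w\in Z,\ 0<|z-w|\le q\sigma}|z-w|^{-1}\le c\lambda\eps|Z|N^q\sigma^d=c\lambda\Lambda|Z|.
\]
Fix $\lambda>0$ so that this is at most $|Z|/2$. Choose $\mathbf e$ with at most $|Z|/2$ bad pairs, and delete one point from each. Rotate coordinates so that $\mathbf e$ is the first basis vector, write $z=(z_1,z')$, and place the short sides of the boxes along $\mathbf e$.

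In each box, the first coordinates of the remaining points are $\lambda\eps$-separated. In particular, a box contains a bounded number of points. Divide them into groups of $D$, discarding fewer than $D$ points per box. At least $|Z|/(4D)$ groups result, and they lie in at most $c/\eps$ layers of boxes. Thus some layer $|z_1-\zeta|\le\eps/2$ contains at least $c\eps N^q\ge cm$ groups. It contains at most $cm$ groups, since at most $cm$ of its boxes are occupied. We keep only the groups in this layer.

\medskip\noindent\textbf{Step 2: the network.}
For each group $\Gamma$, the choice of $D$ allows us to find real numbers $a_z$ with
\begin{equation}\label{moments}
\sum_{z\in\Gamma}|a_z|=1,\qquad\sum_{z\in\Gamma}a_zP(z)=0\quad\text{whenever }\deg P<L.
\end{equation}
Let $G_\Gamma(u,v)=\sum_{z\in\Gamma}a_z|u\cdot z+v|^\alpha$ and $\x(t)=(\mathbf e,-\zeta-\eps t)$. Then
\[
G_\Gamma(\x(t))=\eps^\alpha f_\Gamma(t),\qquad f_\Gamma(t)=\sum_{z\in\Gamma}a_z|b_z-t|^\alpha,\qquad b_z=(z_1-\zeta)/\eps.
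\]
The $b_z$ are $\lambda$-separated points of $[-1/2,1/2]$. The function $f_\Gamma$ is not constant on $[-1,1]$, because it is singular at each $b_z$ with $a_z\ne0$. The set of all $D$-tuples $(a_z,b_z)$ with this separation and with $\sum|a_z|=1$ is compact, so
\[
\int_{-1}^1|f_\Gamma(t)-f_\Gamma(0)|\,dt\ge c.
\]
Hence there is $t_0\in[-1,1]$ with $\sum_\Gamma|f_\Gamma(t_0)-f_\Gamma(0)|\ge cm$. Changing the sign of all coefficients in a group preserves \eqref{moments}. We may therefore arrange that $G=\sum_\Gamma G_\Gamma\in\G(\C)$ satisfies
\begin{equation}\label{signal}
G(\x(t_0))-G(\x(0))\ge cm\eps^\alpha.
\end{equation}

\medskip\noindent\textbf{Step 3: pointwise bounds.}
Let $|u_1|,|u'|\le1$ and $H=\eps+\sigma|u'|$. If $z_\Gamma$ is the midpoint of the box containing $\Gamma$, then $|u\cdot(z-z_\Gamma)|\le cH$ for $z\in\Gamma$. We claim that
\begin{equation}\label{groupbound}
|G_\Gamma(u,v)|\le cH^\alpha\bigl(1+|u\cdot z_\Gamma+v|/H\bigr)^{-2}.
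\end{equation}
This is immediate if $|u\cdot z_\Gamma+v|$ is at most a large constant times $H$. Otherwise, expand $|\cdot|^\alpha$ about $u\cdot z_\Gamma+v$. By \eqref{moments}, only the Taylor remainder survives, and it is at most $cH^L|u\cdot z_\Gamma+v|^{\alpha-L}$.

If $\sigma|u'|>\eps$, arrange the boxes of the layer in rows parallel to the axis on which $u'$ has its largest coordinate in modulus. Along a row, the value of $u\cdot z_\Gamma$ changes in equal steps of size $\sim H$. By \eqref{groupbound}, each row contributes at most $cH^\alpha\le c\sigma^\alpha$, and there are at most $cm\sigma$ occupied rows. If $\sigma|u'|\le\eps$, we simply add the bounds for the groups. Thus
\begin{equation}\label{pointwise}
|G(u,v)|\le\begin{cases}cm\eps^\alpha,&|u'|\le\eps/\sigma,\\ cm\sigma^{\alpha+1},&\eps/\sigma<|u'|\le1.\end{cases}
\end{equation}
For $p=\infty$ we have $\eps^\alpha=\sigma^{\alpha+1}$, so $\|G\|_\infty\le cm\eps^\alpha$. Lemma~\ref{osclemma} and \eqref{signal} finish the proof in this case.

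\medskip\noindent\textbf{Step 4: finite $p$.}
We show that for $|u_1|\le1$ and $\eps/\sigma\le t\le1$,
\begin{equation}\label{meansquare}
\int_{|u'|\le t}\int_\RR|G(u,v)|^2dv\,du'\le cmt^d(\sigma t)^{2\alpha+1}.
\end{equation}
Put $F(\xi)=\sum a_ze^{i\xi\cdot z}$. By \eqref{groupbound}, \eqref{FT} and Plancherel's theorem, the inner integral equals $c\int|\tau|^{-2\alpha-2}|F(\tau u)|^2d\tau$. We use the large sieve inequality: if every cube of side $\sigma$ in $\RR^d$ contains a bounded number of the points $w_k$, then
\begin{equation}\label{sieve}
\int_{|\xi|\le R}\Bigl|\sum_kb_ke^{i\xi\cdot w_k}\Bigr|^2d\xi\le cR^d\sum_k|b_k|^2,\qquad R\ge1/\sigma.
\end{equation}
(Majorize the indicator of the ball by $\exp(1-|\xi|^2/R^2)$, expand the square, and apply Schur's test.)

Let $T=\sigma t|\tau|$. If $T\ge1$, then \eqref{sieve} with $R=t|\tau|$ gives $\int_{|u'|\le t}|F(\tau u)|^2du'\le cmt^d$. If $T<1$, expand $e^{i\tau u\cdot(z-z_\Gamma)}$ in a power series. By \eqref{moments},
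\[
F(\tau u)=\sum_{|\mu|\ge L}\frac{(i\tau\eps u_1,\,i\tau\sigma u')^\mu}{\mu!}\sum_\Gamma b_{\Gamma,\mu}e^{i\tau u\cdot z_\Gamma},\qquad|b_{\Gamma,\mu}|\le1.
\]
Each monomial has modulus at most $T^{|\mu|}$. Applying \eqref{sieve} with $R=1/\sigma$ to each inner sum gives $\int_{|u'|\le t}|F(\tau u)|^2du'\le cmt^dT^{2L-d}$. Since $2L-d>2\alpha+1$, integration in $\tau$ yields \eqref{meansquare}.

By homogeneity, $\|G\|_p^p$ is a constant multiple of the integral of $|G|^p$ over the unit ball. Combining \eqref{pointwise} with \eqref{meansquare} for $t=\eps/\sigma$ and $t=1$, we get
\begin{align*}
\|G\|_p^p&\le c(m\eps^\alpha)^{p-2}m(\eps/\sigma)^d\eps^{2\alpha+1}+c(m\sigma^{\alpha+1})^{p-2}m\sigma^{2\alpha+1}\\
&=cm^p\bigl(\eps^{\alpha p+q}+\sigma^{\alpha p+q+p-2}\bigr).
\end{align*}
The last two powers are equal by the definition of $\theta$. So $\|G\|_p\le cm\eps^{\alpha+q/p}$, and Lemma~\ref{osclemma} applies again.
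\end{proof}

\begin{proof}[Proof of Theorem~\ref{alltheo}(b)]
Passing to a maximal $1/N$-separated subset, we may assume that $\eta(\C)\ge1/N$ and $M=|\C|\sim N^q$. Choose $c_0$ so that $\dim\Pi_{c_0N}\le M/2$. Let $a$ be an extreme point of
\[
\Bigl\{a\in[-1,1]^{\C}:\sum a_\y P(\y)=0\text{ for all }P\in\Pi_{c_0N}\Bigr\}.
\]
At least $M/2$ of its coordinates equal $\pm1$. By Lemma~\ref{coefflemma}, the corresponding network satisfies
\begin{equation}\label{smallnorm}
\|G\|_p\le c\|G\|_2\le cN^{-\alpha-1/2}M^{1/2}.
\end{equation}

Let $n$ be a large power of $2$, and $f_\y=a_\y W_n(\circ\cdot\y)$. By \eqref{multiplier}, $\|W_n(\circ\cdot\y)\|_2^2\sim n^{-2\alpha-1}$. With \eqref{Wbound}, this gives $\|W_n(\circ\cdot\y)\|_1\ge cn^{-\alpha-1}$. The set where both $|\x\cdot\y|\le t$ and $|\x\cdot\y'|\le t$ has measure at most $ct^2/\rho(\y,\y')$. Hence \eqref{Wbound} also gives
\[
\bigl\|\min(|f_\y|,|f_{\y'}|)\bigr\|_1\le cn^{-\alpha-2}/\rho(\y,\y').
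\]
Singling out the largest term at each point shows that
\[
\Bigl|\sum_\y f_\y\Bigr|\ge\sum_\y|f_\y|-\sum_{\y\ne\y'}\min(|f_\y|,|f_{\y'}|),
\]
where the last sum is over ordered pairs. Separation and $q\ge2$ imply $\sum_{\y\ne\y'}\rho(\y,\y')^{-1}\le cM^2$. Therefore
\[
\|T_nG\|_1\ge c_1Mn^{-\alpha-1}-c_2M^2n^{-\alpha-2}.
\]
Choose $n\sim M$ so large that the second term is at most half the first. By \eqref{Tbound}, $E_{n/2,p}(G)\ge cM^{-\alpha}$. Together with \eqref{smallnorm}, this gives $B_{p,r}(\C)\ge cM^{r-\alpha-1/2}N^{\alpha+1/2}$, as required.
\end{proof}

\begin{prop}\label{extremalprop}
For every $r>0$ and all large $N$, the network $G_N^*$ is nonzero and $\|G_N^*\|_{H^\infty_r}\ge cN^{r\kappa^*}\|G_N^*\|_\infty$.
\end{prop}

\begin{proof}
We apply Lemma~\ref{osclemma} with $m=N^d$ and $\eps=N^{-\kappa^*}$. Note that $m\eps^\alpha=N^{(d-1)/2-\alpha}$. For $\x=(u,v,w)\in\SS^q$, with $u\in\RR^d$, formula \eqref{Omega} gives
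\[
G_N^*(\x)=\int_\RR\Omega(\tau)e^{i\tau v}\sum_j\chi(j/N)\cos(J\vartheta_j)\,e^{i\tau u\cdot j/N}e^{i\tau\eps w\cos\vartheta_j}\,d\tau.
\]
The range $|\tau|>1/\eps$ contributes at most $cm\eps^\alpha$. In the remaining range, replace the last exponential by its Taylor polynomial of degree $J-1$. The error is at most
\[
cm\int_0^{1/\eps}\tau^{-\alpha-1}(\eps\tau)^Jd\tau\le cm\eps^\alpha.
\]
For $0\le k<J$, the function $\cos(J\vartheta)\cos^k\vartheta$ is a linear combination of $e^{il\vartheta}$ with $1\le|l|<2J$. We are thus left with a bounded number of integrals
\[
\int_{|\tau|\le1/\eps}\Omega(\tau)(\eps\tau)^ke^{i\tau v}S_b(\tau u/N)\,d\tau,\qquad b=\frac l{8J},\quad 0<|b|<\frac14.
\]
By Lemma~\ref{sumlemma}(c), the part with $|\tau u|/N\le|b|$ contributes at most $cN^{-\alpha}$. The other part is empty unless $u\ne0$. In it, substitute $\tau=Rt$, where $R=N/|u|\ge N$. On the range $|b|\le|t|\le1/(\eps R)$, the amplitude $R\,\Omega(Rt)(\eps Rt)^k$ and its derivative are bounded by $cN^{-\alpha}|t|^{-\alpha-1}$. Split this range at the integers, and on each piece integrate by parts using Lemma~\ref{sumlemma}(b). The total is at most $cN^{(d-1)/2-\alpha}$. We have proved that $\|G_N^*\|_\infty\le cm\eps^\alpha$.

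Next, Lemma~\ref{sumlemma}(a) shows that $m^{-1}\sum_j\chi(j/N)e^{il\vartheta_j}\to0$ as $N\to\infty$, for each integer $l\ne0$. For $l=0$ the limit is $1$. By the Weierstrass theorem, for each fixed $t$,
\[
\frac{G_N^*(0,\eps t,1)}{m\eps^\alpha}
=\frac1m\sum_j\chi(j/N)\cos(J\vartheta_j)|t+\cos\vartheta_j|^\alpha
\longrightarrow f(t):=\frac1{2\pi}\int_0^{2\pi}\cos(J\vartheta)|t+\cos\vartheta|^\alpha d\vartheta.
\]
By \eqref{Jchoice}, $f(0)\ne0$. Taylor expansion in $\cos\vartheta$ shows that $f(t)=O(t^{\alpha-J})$ as $t\to\infty$. We can therefore fix $t_0$ with $f(t_0)\ne f(0)$. The hypotheses of Lemma~\ref{osclemma} now hold with $\x_1=(0,0,1)$ and $\x_2=(0,\eps t_0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{septheo}]
The lower bound follows from Proposition~\ref{extremalprop}, with $N$ replaced by $\lfloor cN\rfloor$ to make the separation at least $1/N$.

For the upper bound, let $\eta(\C)\ge1/N$ and $n\ge N$. Summing \eqref{Wbound}, we find a polynomial $P_n$ of degree at most $n$ with $|\phi(t)-P_n(t)|\le cn^{-\alpha}(1+N|t|)^{-3}$ on $[-1,1]$. For $k\ge1$, a strip $|\x\cdot\y|\le k/N$ contains at most $ckN^d$ centers. The Schwarz inequality and Lemma~\ref{coefflemma} give
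\[
E_{n,\infty}(G)\le cn^{-\alpha}|a|\sup_\x\Bigl(\sum_{\y\in\C}(1+N|\x\cdot\y|)^{-6}\Bigr)^{1/2}
\le cn^{-\alpha}N^{\alpha+q/2}\|G\|_\infty.
\]
Since also $E_{n,\infty}(G)\le\|G\|_\infty$, we have for all $n\ge1$
\begin{equation}\label{sepbound}
E_{n,\infty}(G)\le c\min\{1,(N^{\kappa^*}/n)^\alpha\}\|G\|_\infty.
\end{equation}
This proves the upper bound for $0<r\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cubetheo}]
Let $G\in\G(\Q_N)$, $\|G\|_\infty=1$, and $K=N^{\alpha+1}\log^qN$. Assign the center $j$ to the least index $k$ with $|j_k|=N$. This splits $G$ as $G_1+\dots+G_{q+1}$. Fix $k$, and write $\x=(u,v)$, where $v$ is the $k$th coordinate. Each center with $j_k\ne0$ is a multiple of a unique $(z,1)$. Let $a_z$ be its coefficient in this normalization.

The centers of $G_k$ correspond to the points of $N^{-1}\ZZ^q$ in the box
\[
R=[-1+1/N,\,1-1/N]^{k-1}\times[-1,1]^{q+1-k}.
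\]
Every other $z$ is at distance at least $1/N$ from $R$ in the maximum norm. Indeed, if $|j_k|=N$, then one of the first $k-1$ coordinates of $z$ is $\pm1$. If $|j_k|<N$, then some coordinate has modulus at least $N/(N-1)$.

Convolving the indicator of $R+[-\frac1{2N},\frac1{2N}]^q$ with a tensor product bump at scale $1/N$, we obtain a function $\psi_R$ that equals $1$ on $R$, vanishes at all the other points $z$, and satisfies
\[
|\tilde\psi_R(\xi)|\le c\prod_{l=1}^q(1+|\xi_l|)^{-1}(1+|\xi_l|/N)^{-\alpha-2}.
\]
Fix $\psi\in C_c^\infty(\RR^q)$ equal to $1$ on $[-1,1]^q$. Then
\[
F(\omega):=\sum_{z\in R}a_ze^{i\omega\cdot z}=\int\tilde\psi_R(\xi)\sum_za_z\psi(z)e^{i(\omega+\xi)\cdot z}d\xi.
\]
Lemma~\ref{fourierlemma} gives $|F(\omega)|\le cK$ on $[-\pi N,\pi N]^q$. Since $F$ has period $2\pi N$ in each variable, this bound holds on all of $\RR^q$.

By \eqref{Omega}, for $\x\in\SS^q$,
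\[
G_k(\x)=\int_\RR\Omega(\tau)\Psi_\x(\tau)\,d\tau,\qquad\Psi_\x(\tau)=e^{i\tau v}F(\tau u)=\sum_{z\in R}a_ze^{i\tau(u\cdot z+v)}.
\]
The exponential sum $\Psi_\x$ is bounded by $cK$ and has frequencies in $[-q,q]$. By Bernstein's inequality, its $n$th derivative is bounded by $cKq^n$. Its Taylor polynomial of degree $n-1$ at $\tau=0$ is also a polynomial of degree less than $n$ in $\x$. For $|\tau|\le n/(2eq)$, the remainder is at most $cK(q|\tau|)^n/n!\le cK2^{-n}$. The range $|\tau|>n/(2eq)$ contributes at most $cKn^{-\alpha}$ to the integral. Summing over $k$, we obtain
\begin{equation}\label{cubebound}
E_{n,\infty}(G)\le c\min\{1,Kn^{-\alpha}\},
\end{equation}
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{convtheo}]
Suppose that $A^p_\beta(\mathbf C)\subseteq H^p_r$. By the closed graph theorem, the inclusion is bounded. For $G\in\G(\C_m)$, nestedness gives $\|G\|_{A^p_\beta}\le2^{m\beta+1}\|G\|_p$. Consequently,
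\begin{equation}\label{necessary}
B_{p,r}(\C_m)=O(2^{m\beta}).
\end{equation}
Comparing this with Theorem~\ref{alltheo} proves (a).

Now suppose that $E_{n,\infty}(G)\le c\min\{1,(2^{m\kappa}/n)^\alpha\}\|G\|_\infty$ for $G\in\G(\C_m)$, and that $\beta<\alpha\kappa$. Taking differences of best approximations, we can write any $f$ in the unit ball of $A^\infty_\beta(\mathbf C)$ as $\sum_mG_m$, with $G_m\in\G(\C_m)$ and $\|G_m\|_\infty\le c2^{-m\beta}$. Hence
\[
E_{n,\infty}(f)\le c\sum_{m\ge0}2^{-m\beta}\min\{1,(2^{m\kappa}/n)^\alpha\}\le cn^{-\beta/\kappa}.
\]
By \eqref{sepbound}, we may always take $\kappa=\kappa^*$, which proves the inclusion in (b). By \eqref{cubebound}, we may take any $\kappa>1+1/\alpha$ for the cubed spheres, which proves (c).

It remains to construct the sequence in (b). Start with a maximal $1$-separated set $\C_0$. Suppose that $\C_0\subseteq\dots\subseteq\C_k$ have been chosen, with $\eta(\C_m)\ge2^{-m}$ and $\delta(\C_m)\le2^{1-m}$. Choose an equator that misses $\C_k$. For large $l>k$, take $N\sim2^l$ such that the centers of $G_N^*$ are $2^{-l}$-separated, and rotate them to lie along this equator. If $l$ is large enough, their union with $\C_k$ is still $2^{-l}$-separated. Enlarge it to a maximal $2^{-l}$-separated set $\C_l$. For $k<m<l$, successively choose $\C_m$ to be a maximal $2^{-m}$-separated subset of $\C_l$ containing $\C_{m-1}$. Then $\delta(\C_m)\le2^{-m}+2^{-l}\le2^{1-m}$.

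Repeating this step produces an admissible sequence. By Proposition~\ref{extremalprop}, for each $r>0$ it satisfies $B_{\infty,r}(\C_l)\ge c2^{lr\kappa^*}$ for infinitely many $l$. Thus \eqref{necessary} forces $r\le\beta/\kappa^*=2\alpha\beta/(2\alpha+q)$.
\end{proof}

\end{document}
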